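# The kernel matrix distance is minimax sufficient for the $k$-sample problem: exact power and the cost of kernel selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix distance of Markatou and Saraceno collects the kernel inner products of $k$ samples in a $k\times k$ matrix. We prove that, with a suitable kernel, this matrix loses nothing for minimax testing against Sobolev alternatives, whatever is assumed about the pattern in which the populations differ. The minimax power is asymptotically equal to that of detecting a nonnegative definite matrix in Gaussian orthogonal noise. The equality is uniform over all patterns, up to a small power of $n$ populations, and down to stretched-exponentially small levels. We deduce a sharp detection threshold for every pattern when the kernel must be selected from $M$ candidates, and compute it for differences of low rank. For rank one, the required sample size is proportional to $\sqrt{k+\log M}$, while tests based on sums of pairwise distances need $\sqrt{k\log M}$. With sufficiently many populations, selecting the variables and the bandwidth costs nothing, even in the constant.

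**Keywords**: Kernel-based tests, $k$-sample test, Matrix distance, Minimax power, Spiked random matrix, Tuning parameter selection.

&nbsp;

A difference among $k$ populations has a pattern as well as a size. One population may stand apart, the populations may form a few clusters, or they may be mixtures of a few common components. Most nonparametric $k$-sample tests add up discrepancies and ignore this pattern.

For two samples, the optimality theory of kernel tests is well developed. With a shrinking bandwidth, the maximum mean discrepancy (MMD) of Gretton et al. (2012) attains the minimax separation rate over Sobolev balls (Li and Yuan, 2024). Schrab et al. (2023) and Hagrass et al. (2024) obtained adaptive versions by combining several kernels or regularizations. Exact constants go back to Ermakov (1990), who treated a single signal in white noise.

Less is known for $k$ samples. Rizzo and Székely (2010) and Balogoun et al. (2018) proposed omnibus statistics. Kim (2021) proved that the largest pairwise MMD is rate optimal against sparse alternatives separated in MMD, and left separation in $L_2$ open. Cai et al. (2024) found optimal rates for comparing many multinomial populations.

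Building on the quadratic distances of Lindsay et al. (2008, 2014), Markatou and Saraceno (2024) introduced the matrix distance and studied its null distribution for a fixed kernel. They interpreted its eigenvectors, but their two test statistics are linear in its entries. They also asked how power depends on the bandwidth, and what happens when each coordinate has its own bandwidth. We address three questions that this work raises. Does the matrix contain everything an optimal test needs? Which function of it should be used? What does it cost to select the kernel?

Theorem 1 answers the first two questions. For every pattern, it identifies the exact minimax power with that of a Gaussian matrix problem, and it gives an optimal test based on the matrix distance. The trace is optimal only when the pattern is unrestricted. Theorem 2 gives a sharp threshold for every pattern when the kernel is selected from $M$ candidates. Theorem 3 computes this threshold for patterns of low rank, where the eigenvalues can improve on the trace by a power of the sample size.

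Section 1 sets up the testing problem. Section 2 states the sufficiency theorem and compares it with earlier work. Section 3 treats the tuning parameters, and Section 4 concludes. All proofs are in the Appendix.

## 1 Quadratic distances and patterns of alternatives

Fix a dimension $d$ and constants $s>0$, $L>0$, $R\ge1$. We observe independent i.i.d. samples of sizes $n_1,\dots,n_k$ from densities $f_1,\dots,f_k$ supported in $[0,R]^d$. Put $n=\sum_i n_i$, $p_i=n_i/n$ and $\bar f=\sum_ip_if_i$. We assume $\bar f\le1$; any other known bound reduces to this one by a change of scale. Otherwise $\bar f$ is unknown and need not be smooth. The null hypothesis is $H_0:f_1=\dots=f_k$.

Let $E\subset\mathbb R^k$ be the orthogonal complement of $(\sqrt{p_i})_i$. Let $P$ be the projection onto $E$, and let $\nu=k-1$ be its dimension. Write $\mathbb S$ for the symmetric matrices with range in $E$, with inner product $\langle A,B\rangle=\operatorname{tr}AB$ and norm $|\cdot|$. Eigenvalues are always those of the restriction to $E$. The differences among the populations are described by the $E$-valued function
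$$g(x)=\big(\sqrt{p_i}\,\{f_i(x)-\bar f(x)\}\big)_{i\le k},\qquad \|g\|^2=\int|g|^2,\qquad \|g\|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\hat g(\omega)|^2d\omega .$$

**Definition 1.** A *pattern* is a nonempty closed family $\mathcal V$ of nonzero subspaces of $E$. The alternative at separation $\delta$ consists of all $(f_1,\dots,f_k)$ such that $\|g\|\ge\delta$, $\|g\|_s\le L$, and $g$ takes its values in some $V\in\mathcal V$.

The pattern $\{E\}$ imposes no restriction. The $k$ lines spanned by the columns of $P$ describe a single outlying population. The family $\mathcal V_r$ of all $r$-dimensional subspaces says that the densities lie in an affine space of dimension $r$. This holds, for example, if they form $r+1$ clusters or are mixtures of $r+1$ common components.

With $v_d$ the volume of the unit ball, define
$$h=\Big(\frac{d\,\delta^2}{(d+4s)L^2}\Big)^{1/(2s)},\qquad u=n\delta^2h^{d/2}\Big(\frac{(2\pi)^d(d+2s)}{v_d(d+4s)}\Big)^{1/2}.\tag{1}$$
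We index the alternative by $u$ and denote it by $\mathcal A(u)$. A fixed $u$ corresponds to $\delta\asymp n^{-2s/(4s+d)}$. For a given $\delta$, a ratio of two values of $u$ is a ratio of sample sizes. Let $\beta_n(\alpha,u)$ be the infimum, over all tests of level $\alpha$, of the largest type II error on $\mathcal A(u)$.

We use the kernel with Ermakov's weights,
$$K(x,y)=(2\pi)^{-d}\int w(h\omega)e^{i\omega\cdot(x-y)}d\omega,\qquad w(\omega)=(1-|\omega|^{2s})_+ .\tag{2}$$
The entry $\hat D_{ij}$ of the empirical matrix distance is the average of the centered kernel over pairs of distinct observations, one from sample $i$ and one from sample $j$. Let $\Delta=\operatorname{diag}(\sqrt{p_i})$, and let $\hat v$ be the average of $K^2$ over pairs of distinct pooled observations. The *standardized matrix distance* is
$$W=\frac{n}{\sqrt{2\hat v}}\,P\Delta\hat D\Delta P\in\mathbb S ,$$
with $W=0$ if $\hat v=0$. Since $P\Delta\mathbf 1=0$, centering the kernel does not affect $P\Delta\hat D\Delta P$.

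## 2 Minimax sufficiency of the matrix distance

Let $Z$ be a standard Gaussian vector in $\mathbb S$, that is, a matrix from the Gaussian orthogonal ensemble (GOE). To a pattern we attach the compact set
$$\mathcal C=\{C\succeq0:\ \operatorname{tr}C=1,\ \operatorname{range}C\subset V\text{ for some }V\in\mathcal V\}.$$
The *Gaussian matrix problem* is to test $Y=Z$ against $Y=uC+Z$, $C\in\mathcal C$. Let $\beta(\alpha,u)$ be its minimax type II error at level $\alpha$. For a prior $\pi$ on $\mathcal C$, put
$$\Lambda_\pi(y)=\int\exp\{u\langle C,y\rangle-u^2|C|^2/2\}\,d\pi(C).$$
The minimax theorem and the Neyman–Pearson lemma give
$$1-\beta(\alpha,u)=\min_{\pi,\ t>0}\big\{t\alpha+\mathbb E(\Lambda_\pi(Z)-t)_+\big\}.\tag{3}$$
At a minimizer, $\{\Lambda_\pi>t\}$ is the minimax rejection region. It is unique up to null sets, because $\Lambda_\pi$ is analytic and nonconstant.

**Theorem 1.** *There is $c=c(s,d)>0$ such that, with $Q=n^c$,*
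$$\sup\big|\beta_n(\alpha,u)-\beta(\alpha,u)\big|\longrightarrow0\qquad(n\to\infty).$$
*The supremum is over all $k\ge2$, all sample sizes with $\min_ip_i\ge1/Q$, all patterns, all $u\in[1/Q,Q]$ and all $\alpha\in[e^{-Q},1/2]$. The minimax error is attained asymptotically by the test that rejects when*
$$\Lambda_\pi(W)>t\quad\text{or}\quad\operatorname{tr}W>Q^2,$$
*where $(\pi,t)$ minimizes (3) at level $(1-1/Q)\alpha$.*

*Proof.* See Sections A.2 and A.3.

The same matrix $W$ serves all patterns and all levels, and only the function applied to it changes. No entry is redundant. Indeed, for a single line spanned by $e$ the optimal statistic is $e^\top We$, and these statistics determine $W$.

**Example 1 ($k=3$).** The pattern $\mathcal V_1$ says that one of the three densities is a mixture of the other two. By invariance, the uniform prior on lines is least favorable. If $\lambda_1\ge\lambda_2$ are the eigenvalues of $W$, the minimax test rejects for large values of
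$$\frac{\lambda_1+\lambda_2}{2}+\frac1u\log I_0\Big(\frac{u(\lambda_1-\lambda_2)}{2}\Big),$$
where $I_0$ is the modified Bessel function. This statistic moves from half the trace to the largest eigenvalue as $u$ increases.

### 2.1 Tests based on the trace

The trace of $P\Delta\hat D\Delta P$ equals $\sum_{i<j}p_ip_j\widehat{\mathrm{MMD}}{}^2_{ij}$. For equal sample sizes it is $k^{-2}$ times the statistic $T_n$ of Markatou and Saraceno (2024). Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 1.** *Fix $\alpha$. Under the conditions of Theorem 1, the test $\operatorname{tr}W>z_\alpha\sqrt\nu$ has size $\alpha+o(1)$ and largest type II error $\Phi(z_\alpha-u/\sqrt\nu)+o(1)$, for every pattern. Moreover, $\Phi(z_\alpha-u/\sqrt\nu)=\beta(\alpha,u)$ if and only if $E\in\mathcal V$.*

*Proof.* See Section A.6.

### 2.2 Related results in the literature

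The weights in (2), the constant in (1) and the spectral profile of our least favorable prior come from Ermakov (1990); see also Ingster and Suslina (2003) and Ji and Nussbaum (2017). For $k=2$, or for the unrestricted pattern, Theorem 1 is a density analogue of Ermakov's theorem. Its main content concerns the other patterns.

The closest structured results that we know are those of Ingster and Lepski (2003) and Gayraud and Ingster (2012). They treat white noise channels of which a few are active, and their tests use the channel energies, which correspond to the diagonal of $W$. Rohde (2011) obtained exact two-sample constants for separation in a supremum norm.

The appearance of the GOE is related to the approximation of Wishart matrices with many degrees of freedom (Jiang and Li, 2015; Bubeck et al., 2016). Low-rank Gaussian matrix problems have been studied extensively, following the phase transition found by Baik et al. (2005). For testing at a fixed level, see Montanari et al. (2015) and Johnstone and Onatski (2020). Theorem 1 turns minimax results for the spiked GOE into results for nonparametric $k$-sample testing. Its validity at very small levels is what allows us to treat kernel selection.

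## 3 Selection of the tuning parameters

### 3.1 The normal kernel

**Proposition 2.** *Let $s\ge1$, and use the normal kernel with covariance $h^2I$, where $h=\sqrt{d/2}\,(\delta/L)^{1/s}$. Under the conditions of Theorem 1, a level $\alpha$ test based on the resulting $W$ has type II error at most $\beta(\alpha,e_{s,d}\,u)+o(1)$ on $\mathcal A(u)$, where*
$$e_{s,d}^2=\frac{(d/2e)^{d/2}}{\Gamma(1+d/2)}\cdot\frac{d+4s}{2d+4s}\cdot\Big(1+\frac{4s}{d}\Big)^{d/(2s)}.$$

*Proof.* See Section A.2.

This efficiency bound does not depend on $k$, the level or the pattern. For $s=2$ it is $0.87$ when $d=1$ and $0.83$ when $d=2$.

### 3.2 Selection among many kernels

Let the observations now lie in an arbitrary space $\mathcal X$, and let $\tau_1,\dots,\tau_M:\mathcal X\to[0,R]^d$ be given maps, called *views*. Under each view, the populations are assumed to have densities with $\bar f\le1$. The null hypothesis is that the $k$ populations coincide. The alternative $\mathcal A_M(u)$ is that their images under some unknown view belong to $\mathcal A(u)$. View $j$ gives a kernel $K(\tau_jx,\tau_jy)$ and a matrix $W_j$.

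**Definition 2.** The views are *orthogonal* if there is a law $P_0$ on $\mathcal X$ with the following properties. Each $\tau_j$ is uniform on $[0,1]^d$. For $j\ne l$, we have $\mathbb E_{P_0}[a(\tau_j)b(\tau_l)]=0$ whenever $a$ and $b$ are bounded and integrate to zero along each coordinate.

The main example consists of the $M=\binom Dd$ projections of $[0,1]^D$ onto $d$ coordinates. Choosing a view then amounts to choosing a diagonal bandwidth matrix with $d$ finite entries. Another example, with $d=1$ and $M=2^D-1$, consists of the sums modulo one of the nonempty sets of coordinates.

Put
$$H=\log M,\qquad u_*=\inf\{u:\beta(1/M,u)\le1/2\}.$$

**Theorem 2.** *Suppose that $M\to\infty$, $H\le n^{c/2}$ and $\min_ip_i\ge n^{-c/2}$. Fix $\epsilon\in(0,1)$. For every sequence of patterns:*

*(i) For any views, there is a test based on $W_1,\dots,W_M$ whose size tends to zero and whose power tends to one uniformly on $\mathcal A_M((1+\epsilon)u_*)$.*

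*(ii) For orthogonal views, the smallest power of any test on $\mathcal A_M((1-\epsilon)u_*)$ is at most its size plus $o(1)$.*

*Proof.* See Section A.4.

### 3.3 Differences of low rank

Let $S_r(W)$ be the sum of the $r$ largest eigenvalues of $W$. Define
$$\mathcal I(\theta)=\frac{\theta^2-\theta^{-2}}4-\log\theta,\qquad\theta\ge1.$$
This function increases strictly from $0$ to $\infty$.

**Theorem 3.** *Consider the pattern $\mathcal V_r$.*

*(i) For all $1\le r\le\nu$ and $H\ge3$,*
$$\frac14\ \le\ \frac{u_*}{\min\{\sqrt{\nu H},\ r\sqrt\nu+\sqrt{rH}\}}\ \le\ \sqrt2 .$$

*(ii) If $r$ is fixed and $\nu,H\to\infty$, then*
$$u_*=(1+o(1))\,r\theta_*\sqrt{\nu/2},\qquad\text{where }\ \mathcal I(\theta_*)=\frac{H}{r\nu}.$$
*In this case the test in Theorem 2(i) can be taken to reject for large values of $\max_jS_r(W_j)$.*

*Proof.* See Section A.5.

For a single smooth signal, adaptation to unknown smoothness costs a factor $\sqrt{\log\log n}$ in sample size (Spokoiny, 1996). With many populations and low rank, this cost disappears, and so does the cost of selecting the view.

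**Corollary 1.** *Fix $r$ and $\epsilon\in(0,1)$, and let $(s,L)$ be unknown in a compact subset of $(0,\infty)^2$. Suppose that $\min_ip_i\ge n^{-c/2}$, with $c$ small enough for this set, and that $\log M+\log\log n=o(k)$, where $M\ge1$. For the pattern $\mathcal V_r$, a single test has size tending to zero and power tending to one at $u=(1+\epsilon)r\sqrt{\nu/2}$. At $u=(1-\epsilon)r\sqrt{\nu/2}$, vanishing size forces vanishing smallest power, even if $M=1$ and $(s,L)$ is known.*

*Proof.* See Section A.5.

The trace does not share this property.

**Proposition 3.** *Assume the conditions of Theorem 2, and suppose that the views are independent and uniform on $[0,1]^d$ under some law $P_0$. Consider any test that is a nondecreasing function of $\operatorname{tr}W_1,\dots,\operatorname{tr}W_M$. For every pattern, its smallest power on $\mathcal A_M((1-\epsilon)\sqrt{2\nu H})$ is at most its size plus $o(1)$.*

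*Proof.* See Section A.6.

Against rank one, such tests therefore need at least $(1+o(1))\,2\sqrt H/\theta_*$ times as many observations as the largest eigenvalue test. This factor has order $\sqrt{\min(k,\log M)}$ and can be a power of $n$.

## 4 Discussion and conclusions

For smooth alternatives, the matrix distance retains all the information needed for minimax testing, and the choice of a $k$-sample statistic reduces to a Gaussian matrix problem. Summing pairwise distances is the right choice exactly when nothing is known about the pattern. For patterns of low rank, the eigenvalues also reduce or remove the cost of tuning.

The results have limitations. The exponent $c$ is small, and we have not determined the largest range of $k$ in which Theorem 1 holds. Our critical values come from the Gaussian approximation, and we have not analyzed permutation critical values. For a complicated pattern, $\Lambda_\pi$ may be hard to compute, although $S_r$ requires only an eigendecomposition.

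## Appendix A Proofs

### A.1 Conventions and a Gaussian comparison

Recall that $Q=n^c$. A quantity is *moderate* if it is $O(Q^\gamma)$, and *negligible* if it is $O(Q^\gamma n^{-\gamma'})$. Here $\gamma\ge0$ and $\gamma'>0$ depend only on $(s,d)$, and not on $c$. All bounds are uniform over the parameters in Theorem 1. Positive powers and moderate multiples of negligible quantities are negligible. Only finitely many pairs $(\gamma,\gamma')$ occur, and at the end we choose $c$ so that $c\gamma<\gamma'/2$ for all of them.

A probability is *tiny* if it is at most $e^{-1/\eta}$ for a negligible $\eta>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has tiny probability. This property is preserved by intersections of polynomially many events. A tiny probability is $o(e^{-2Q})$.

Put $m=h^{-d}$. By (1), $h\asymp(u/n)^{2/(4s+d)}$. Hence
$$h,\quad 1/m,\quad \sqrt m/n,\quad \delta\qquad\text{are negligible}.$$
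Also $k\le Q$ and $f_i\le Q$. With $a_j=(2\pi)^{-d}\int w^j$, direct integration gives
$$\frac{a_2}{a_1}=\frac{4s}{d+4s},\qquad h^{2s}L^2=\Big(1-\frac{a_2}{a_1}\Big)\delta^2,\qquad u=\frac{n\delta^2\,a_2/a_1}{\sqrt{2a_2m}}.\tag{4}$$

For $F\subset\mathbb S$, let $F^\eta$ be its closed $\eta$-neighborhood. We write $X\approx Y$ if there is a negligible $\eta$ such that, for every Borel set $F$,
$$\mathbb P(X\in F)\le(1+\eta)\,\mathbb P(Y\in F^\eta)+e^{-1/\eta},$$
and the same holds with $X$ and $Y$ exchanged. This relation is transitive. It holds whenever $|X-Y|$ is negligible w.o.p.

The first lemma is Lindeberg's replacement method, with a smoothing that makes the errors relative.

**Lemma 1.** *Let $\xi_1,\dots,\xi_\ell$ be martingale differences in $\mathbb S$, where $\ell\le n^2$ and $1/\ell$ is negligible. Let $V_b$ be the conditional covariance of $\xi_b$, and let $\Sigma_b=\mathbb EV_b$. Suppose that $\max_b\ell\operatorname{tr}\Sigma_b$ is moderate and that, for a negligible $\eta$, w.o.p. for all $b$,*
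$$|\xi_b|\le\eta,\qquad \ell\,|V_b-\Sigma_b|\le\eta,\qquad \ell\,\mathbb E(|\xi_b|^3\mid\text{past})\le\eta.\tag{5}$$
*If $|\sum_b\Sigma_b-\mathrm{Id}|$ is negligible, then $\sum_b\xi_b\approx Z$.*

*Proof.* Enlarge $\eta$ so that it exceeds $\ell^{-1/2}$ and $|\sum_b\Sigma_b-\mathrm{Id}|$. Put $\lambda=\eta^{-1/4}$. Let $\vartheta$ be an independent vector whose coordinates in an orthonormal basis are i.i.d. with density proportional to $1/\cosh(\lambda x)$. Then $|\vartheta|\le\lambda^{-1/2}$ w.o.p.

Let $G_b\sim N(0,\Sigma_b)$ be independent. Fix $F$ and define
$$\psi_b(x)=\mathbb P(x+\vartheta+G_{b+1}+\dots+G_\ell\in F).$$
The first three derivatives of $1/\cosh$ are bounded in absolute value by a constant times $1/\cosh$. Thus there is $\Gamma\asymp k\lambda$ such that $|\partial_e^j\psi_b|\le\Gamma^j\psi_b$ for all unit directions $e$ and $j\le3$. In particular,
$$e^{-\Gamma|y|}\psi_b(x)\le\psi_b(x+y)\le e^{\Gamma|y|}\psi_b(x).$$
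Let $T_b(x,y)$ be the second-order Taylor polynomial of $\psi_b$ at $x$. Then
$$|\psi_b(x+y)-T_b(x,y)|\le3\Gamma^3|y|^3\psi_b(x)+\mathbf 1\{\Gamma|y|>1\}.$$
For $\Gamma|y|\le1$ this is Taylor's theorem. For $\Gamma|y|>1$, bound the terms separately and use $\psi_b\le1$.

Apply this inequality at $x=\xi_1+\dots+\xi_{b-1}$, once with $y=\xi_b$ and once with $y=G_b$. The linear terms have conditional mean zero. The quadratic and cubic terms are controlled by (5) and by $\mathbb E|G_b|^3=O((\operatorname{tr}\Sigma_b)^{3/2})$. Both indicators have tiny expectation. Also $\psi_b\le2\psi_{b-1}$, because $\Gamma^2\operatorname{tr}\Sigma_b$ is negligible.

It follows that $q_b=\mathbb E\psi_b(\xi_1+\dots+\xi_b)$ satisfies
$$|q_b-q_{b-1}|\le(\eta_1/\ell)\,q_{b-1}+\text{tiny},$$
where $\eta_1$ is a moderate multiple of $\lambda^3\eta=\eta^{1/4}$. Iteration gives $\vartheta+\sum\xi_b\approx\vartheta+\sum G_b$. Finally, $\vartheta$ and $(\sum\Sigma_b)^{1/2}Z-Z$ are negligible w.o.p. ∎

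We verify (5) for the usual martingale representation of a degenerate $U$-statistic (Hall, 1984). Let $X_1,\dots,X_n$ be the pooled observations. For a kernel $J$, let $J_{ab}$ be the degenerate term in the Hoeffding decomposition of $J(X_a,X_b)$.

**Lemma 2.** *Let $J$ be symmetric, with $\sup|J|=O(m)$, $\sup_x\int J(x,y)^2dy=O(m)$, and operator norm $O(1)$ on $L_2(\mathbb R^d)$. Let $A_{ab}\in\mathbb S$, with $n\sqrt m\max|A_{ab}|$ moderate. Put $\xi_b=\sum_{a<b}A_{ab}J_{ab}(X_a,X_b)$. Then $\max_b n\operatorname{tr}\Sigma_b$ is moderate, and (5) holds with $\ell=n$. Moreover, if $\eta'$ is negligible, then $\eta'|\sum_b\xi_b|$ is negligible w.o.p.*

*Proof.* Fix a unit $e\in\mathbb S$ and put $H_{ab}=\langle e,A_{ab}\rangle J_{ab}$. Up to moderate factors,
$$\sup|H_{ab}|\le\frac{\sqrt m}n,\qquad \sup_y\mathbb EH_{ab}(X_a,y)^2+\sup_x\mathbb EH_{ab}(x,X_b)^2\le\frac1{n^2},\qquad\|H_{ab}\|_{\rm op}\le\frac1{n\sqrt m}.$$
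The operator norm is taken between the $L_2$ spaces of $X_a$ and $X_b$. The bound on $\operatorname{tr}\Sigma_b$ follows. Bernstein's inequality, applied conditionally on $X_b$, shows that $|\xi_b|\le\eta_0=(n^{-1/2}+\sqrt m/n)^{1/2}$ w.o.p.

Next, $nV_b(e,e)=N^2$, where $N$ is the norm of $\sqrt n\sum_{a<b}H_{ab}(X_a,\cdot)$ in the $L_2$ space of $X_b$. We use the following inequality of Klein and Rio (2005). If $N$ is the norm of a sum of independent centered vectors of norm at most $\kappa$, and every unit linear functional of the sum has variance at most $\sigma^2$, then
$$\mathbb P(|N-\mathbb EN|\ge x)\le2\exp\{-x^2/(2\sigma^2+4\kappa\,\mathbb EN+3\kappa x)\}.$$
Up to moderate factors, $\kappa\le n^{-1/2}$, $\sigma^2\le1/m$ and $\mathbb EN\le1$. Hence $\operatorname{Var}N$ is negligible, and $|N^2-\mathbb EN^2|$ is negligible w.o.p. Polarization over a basis gives the second part of (5).

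For the third part, $|\xi_b|\le n^2$ surely, so
$$\mathbb E(|\xi_b|^3\mid\text{past})\le\eta_0\operatorname{tr}V_b+n^6\,\mathbb P(|\xi_b|>\eta_0\mid\text{past}).$$
By Markov's inequality, the last probability is at most $n^{-8}$ w.o.p.

Finally, w.o.p. the increments are at most $1$ and the total conditional variance is at most a moderate $\bar v$. By Freedman's (1975) inequality, the probability that this occurs and a given coordinate of $\pm\sum\xi_b$ exceeds $x$ is at most $\exp\{-x^2/(2\bar v+2x)\}$. Take $x=\eta'^{-1/2}$. ∎

### A.2 Proof of the upper bound in Theorem 1 and of Proposition 2

Put
$$v=\iint K^2\,\bar f\otimes\bar f,\qquad \mu=\frac n{\sqrt{2v}}\iint K(x,y)\,g(x)g(y)^\top dx\,dy,\qquad U=\frac{n\|g\|^2}{\sqrt m}.$$
Call $F\subset\mathbb S$ *increasing* if $y\in F$ and $y'\succeq y$ imply $y'\in F$.

**Lemma 3.** *(i) Under $H_0$, $W\approx Z$.*

*(ii) If $U$ is moderate, then $W=\mu+W'+W''$, where $W'\approx Z$ and $|W''|$ is negligible with probability $1-o(1)$.*

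*(iii) Let $F$ be an increasing Borel set. The test that rejects when $W\in F$ or $\operatorname{tr}W>Q^2$ has size at most $(1+\eta)\mathbb P(Z\in F)+e^{-2Q}$, with $\eta$ negligible. Its type II error on $\mathcal A(u)$ is at most $\sup_{C\in\mathcal C}\mathbb P(uC+Z\notin F)+o(1)$.*

*Proof.* **Step 1: the variance estimate.** We have $\sup|K|=O(m)$ and $\int K(x,y)^2dy=a_2m$, and $K$ has operator norm at most one. By Young's inequality, Lemma 2 applies to $K^2/m$ as well as to $K$.

Since $\bar f\le1$, we have $v\le a_2m$. Also $v\asymp m$. To see this, divide $[0,R]^d$ into $O(m)$ cubes within which $K(x,y)\ge K(0,0)/2$. By Cauchy–Schwarz, two draws from $\bar f$ fall in the same cube with probability at least a constant times $1/m$.

Consider the Hoeffding decomposition of $\hat v/m$. Its mean is $v/m+O(Q/n)$. Its linear part is a sum of $n$ independent centered terms of size $O(Q/n)$. Its degenerate part is $\sqrt m/n$ times a scalar sum covered by Lemma 2. Hence $|\hat v/v-1|$ is negligible w.o.p., under the null and under every alternative.

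**Step 2: the matrix.** Since $P\Delta(f_i)_i=g$, the Hoeffding decomposition reads
$$\sqrt{\hat v/v}\;W=\mu+\frac n{\sqrt{2v}}(\Xi+\Xi^\top)+W',\qquad \Xi=\sum_i\frac{\sqrt{p_i}}{n_i}\sum_{a\in\text{sample }i}Pe_i\,\{Kg(X_a)-\mathbb EKg(X_a)\}^\top .$$
Here $e_i$ are the coordinate vectors, and $W'$ has the form in Lemma 2 with $J=K$. Because $\|Kg\|\le\|g\|$, the middle term has second moment at most a moderate multiple of $U/\sqrt m$. Also $\mathbb E|W'|^2$ is moderate.

Before projection by $P$, the entries of $W'$ on and above the diagonal are uncorrelated. Their variances are $v_{ij}/(2v)$ for $i<j$, and $n_iv_{ii}/\{(n_i-1)v\}$ on the diagonal, where $v_{ij}$ differs from $\iint K^2f_i\otimes f_j$ by a moderate quantity. By Young's inequality, this integral differs from $v$ by at most a moderate multiple of $m\|g\|$.

If $U$ is moderate, then $\|g\|$ is negligible. The covariance of $W'$ is then negligibly different from $\mathrm{Id}$, and Lemma 1 gives $W'\approx Z$. Since $|\mu|=O(U)$, this proves (ii). Under $H_0$ we have $\mu=\Xi=0$, and the last assertion of Lemma 2 gives (i).

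**Step 3: the size.** The region $F_1=F\cup\{\operatorname{tr}y>Q^2\}$ is increasing, so $F_1^\eta\subset F_1-\eta P$. On $\{\operatorname{tr}y\le Q^2\}$, the density of $Z+\eta P$ is at most $e^{\eta Q^2}$ times that of $Z$. Since $\operatorname{tr}Z\sim N(0,\nu)$,
$$\mathbb P(Z\in F_1^\eta)\le e^{\eta Q^2}\,\mathbb P(Z\in F)+e^{-Q^3/8}.$$
Together with (i), this gives the bound on the size.

**Step 4: the power.** On $\mathcal A(u)$, the matrix $\mu$ is nonnegative definite, and its range lies in some $V\in\mathcal V$. From $w(\omega)\ge1-|\omega|^{2s}$ and (4),
$$(2\pi)^{-d}\int w(h\omega)|\hat g|^2\ \ge\ \|g\|^2-h^{2s}L^2\ \ge\ \frac{a_2}{a_1}\|g\|^2 .\tag{6}$$
Hence $\operatorname{tr}\mu\ge u$, and so $\mu\succeq uC$ for some $C\in\mathcal C$. Also $\operatorname{tr}\mu\asymp U$.

By Step 2, the trace of $\sqrt{\hat v/v}\,W$ has variance $O(Q^\gamma(1+U))$ for a fixed $\gamma$. If $U>Q^{\gamma+3}$, Chebyshev's inequality gives $\operatorname{tr}W>Q^2$ with probability $1-o(1)$. Otherwise (ii) applies, and for a negligible $\eta$,
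$$\mathbb P(W\notin F)\le\mathbb P(\mu+Z-\eta P\notin F)+o(1)\le\mathbb P(uC+Z\notin F)+\eta\sqrt\nu+o(1).\qquad∎$$

The set $\{\Lambda_\pi>t\}$ is increasing, because every $C\in\mathcal C$ is nonnegative definite. Apply Lemma 3(iii) to the minimax region of level $(1-1/Q)\alpha$. Since $\alpha\ge e^{-Q}$, the resulting test has level $\alpha$ for large $n$. Multiplying a test by $1-1/Q$ shows that $\beta((1-1/Q)\alpha,u)\le\beta(\alpha,u)+1/Q$. This proves the upper bound in Theorem 1.

For Proposition 2, take $w(\omega)=e^{-|\omega|^2/2}$, so that $a_2=(4\pi)^{-d/2}$. Only (6) needs to be changed. For $s\ge1$, the function $y\mapsto\exp(-h^2y^{1/s}/2)$ is convex and decreasing. By Jensen's inequality, the left side of (6) is at least $e^{-d/4}\|g\|^2$. Thus
$$\operatorname{tr}\mu\ge n\delta^2e^{-d/4}h^{d/2}/\sqrt{2a_2}=e_{s,d}\,u.\qquad∎$$

### A.3 Proof of the lower bound in Theorem 1

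Put $\varepsilon=Q^{-2}$ and $n'=(1+\varepsilon)n$. Replace the sample sizes by independent Poisson variables with means $n'p_i$. With probability $1-o(1)$, every sample contains at least $n_i$ observations. Given a test for the original model, apply it to $n_i$ randomly chosen observations from each sample, and accept if some sample is too small. This preserves its level and changes its power by $o(1)$. It therefore suffices to work in the Poisson model. Let $\mathbb E_0$ refer to the null under which all densities are uniform on $[0,1]^d$.

**Lemma 4.** *For every prior $\pi$ on $\mathcal C$, there is a prior on $\mathcal A(u)$ under which $\bar f$ is uniform on $[0,1]^d$, and $g$ is bounded and integrates to zero along each coordinate. Its mixture likelihood ratio $\mathcal L$ satisfies*
$$\mathbb E_0(\mathcal L-t)_+\le\mathbb E(\Lambda_\pi(Z)-t)_++o(1),$$
*uniformly in $\pi$ and $t>0$.*

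A test $\phi$ of level $\alpha$ has average power $\mathbb E_0\phi\mathcal L\le t\alpha+\mathbb E_0(\mathcal L-t)_+$. Lemma 4 and (3) therefore complete the proof of Theorem 1.

*Proof of Lemma 4.* **Step 1: functions on one cube.** Let $\chi_1$ be the convolution of $\mathbf 1_{[0,1-\varepsilon]}$ with a fixed smooth density, rescaled to have support in $(0,\varepsilon)$. Put $\chi(x)=\prod_l\chi_1(x_l)$. Let $A=\varepsilon^{-b_0}$, for a large constant $b_0=b_0(s,d)$. Let $\Omega$ be the set of $\omega\in2\pi(1-\varepsilon)^{-1}\mathbb Z^d$ with $|\omega|<A$ and no zero coordinate.

For one $\omega$ from each pair $\pm\omega$ in $\Omega$, take the two functions
$$\sqrt{2w(\omega/A)}\,\chi(x)\cos(\omega\cdot x),\qquad\sqrt{2w(\omega/A)}\,\chi(x)\sin(\omega\cdot x).$$
List them as $\varphi_j$. Their number is moderate, and so are the norms $\|\varphi_j\|_{2s}$. Each integrates to zero along every coordinate, because $\hat\chi_1$ vanishes at the nonzero multiples of $2\pi/(1-\varepsilon)$.

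Their Gram matrix $G$ is unitarily equivalent to that of the functions $\sqrt{w(\omega/A)}\,\chi e^{i\omega\cdot x}$, $\omega\in\Omega$. We have $\chi^2\le\chi$, and the translates of $\chi$ by $(1-\varepsilon)\mathbb Z^d$ sum to one. By Parseval's identity, the latter Gram matrix is therefore at most $\operatorname{diag}(w(\omega/A))$ in the positive semidefinite order. Its diagonal entries are $(1+O(\varepsilon))w(\omega/A)$. Furthermore,
$$\|\chi e^{i\omega\cdot x}\|_s^2\le(1+\varepsilon)^{2s}|\omega|^{2s}+(1+1/\varepsilon)^{2s}\|\chi\|_s^2 ,$$
and the last term is at most $\varepsilon A^{2s}$ if $b_0$ is large. Comparing lattice sums with integrals, we obtain $\|G\|_{\rm op}\le1$ and, up to factors $1+O(\varepsilon)$,
$$\operatorname{tr}G=a_1A^d,\qquad|G|^2=a_2A^d,\qquad\sum_j\|\varphi_j\|_s^2\le(a_1-a_2)A^{d+2s}.\tag{7}$$

**Step 2: the prior.** For constants $c_1,c_2$, put
$$B_0=\Big\lfloor\frac{1-c_2\varepsilon}{Ah}\Big\rfloor,\qquad B=B_0^d,\qquad\sigma^2=\frac{(1+c_1\varepsilon)\delta^2}{a_1BA^d}.$$
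Then $BA^d=(1+O(\varepsilon))m$, so $1/B$ and $B/n^2$ are negligible. Divide $[0,1]^d$ into $B$ equal cubes with corners $x_b$, and let $\varphi_{bj}(x)=\sqrt B\,\varphi_j(B_0(x-x_b))$. Draw $C$ from $\pi$, and draw independent uniform vectors $\zeta_{bj}\in\{\pm1\}^k$. On $[0,1]^d$, set
$$g=\sigma\sum_{b,j}\varphi_{bj}\,C^{1/2}\zeta_{bj},\qquad f_i=1+g_i/\sqrt{p_i}.$$
The function $g$ takes values in the range of $C$, and $\sup|g|$ is at most a moderate multiple of $\delta$. Thus the $f_i$ are densities and $\bar f=1$.

Choose $c_1$ large and then $c_2$ large. By (4) and (7), for each $C$,
$$\mathbb E\|g\|^2\ge(1+\varepsilon)\delta^2,\qquad\mathbb E\|g\|_s^2\le(1-\varepsilon)L^2 .$$
Both squared norms are quadratic forms in independent signs. Their variances are at most $2\sigma^4B|G|^2$ and $2\sigma^4BB_0^{4s}\sum_j\|\varphi_j\|_{2s}^2$, respectively. The second bound uses Bessel's inequality for the system $(\varphi_{bj})$, which holds because $\|G\|_{\rm op}\le1$. These variances are moderate multiples of $\delta^4/B$ and $1/B$. By Chebyshev's inequality, the draw belongs to $\mathcal A(u)$ with probability $1-o(1)$.

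The prior in the lemma is this law conditioned on $\mathcal A(u)$. Conditioning changes the likelihood ratio by $o(1)$ in $L_1$, so we ignore it from now on.

**Step 3: the likelihood ratio on one cube.** Given $C$, the cubes are independent. For a fixed $g$, the likelihood ratio of cube $b$ is $\prod(1+g_i(x)/\sqrt{p_i})$, where the product is over its observations $x$, with sample labels $i$. Expand it as $\sum_lU_l(g)$, with $U_l$ homogeneous of degree $l$. Since $g$ integrates to zero on the cube, the Poisson generating functional gives
$$\mathbb E_0U_l(g)U_{l'}(g')=\mathbf 1\{l=l'\}\,y^l/l!,\qquad y=n'\int_{\text{cube }b}g\cdot g'.\tag{8}$$
Averaging over the signs removes the odd terms. The averaged likelihood ratio is
$$\mathcal L_b=1+u'\langle C,\xi_b\rangle+R_b,\qquad u'=n'\sigma^2|G|\sqrt{B/2},\qquad\xi_b=\frac{PN_bP}{|G|\sqrt{2B}},$$
where $R_b$ collects the terms of degree at least four, and
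$$(N_b)_{ii'}=\frac1{n'\sqrt{p_ip_{i'}}}\sum_j\sum_{x,x'}\varphi_{bj}(x)\varphi_{bj}(x').$$
The inner sum is over ordered pairs of distinct observations from samples $i$ and $i'$. The statistic $\xi_b$ does not depend on $C$. By (4) and (7), $u'=(1+O(\varepsilon))u=u+o(1)$.

For independent draws $g,g'$ built from $C,C'$, we have $\mathbb Ey^2/2=u'^2\langle C,C'\rangle/B$. This holds for all nonnegative definite $C,C'\in\mathbb S$, and these matrices span $\mathbb S$. By (8), $\xi_b$ therefore has null mean zero and null covariance $\mathrm{Id}/B$. For $C=C'\in\mathcal C$, $|y|$ is at most a moderate multiple of $B^{-1/2}$. Hence
$$B\,\mathbb E_0R_b^2=B\,\mathbb E(\cosh y-1-y^2/2)$$
is negligible.

We also need a fourth moment. Let $\lambda=n'/B$ be the mean number of observations in a cube. If $\lambda\ge1$, write each inner sum in $N_b$ as a product of two sums minus the diagonal terms. After normalization, these are compound Poisson variables whose first eight cumulants are moderate. Thus $\mathbb E_0|N_b|^4$ is moderate. If $\lambda<1$, then $|N_b|$ is at most a moderate multiple of $T(T-1)/\lambda$, with $T$ Poisson of mean $\lambda$. This last variable has fourth moment $O(\lambda^{-2})$. In both cases,
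$$B\,\mathbb E_0|\xi_b|^4\le\eta^4,$$
where $\eta^4$ is a moderate multiple of $1/B+B/n^2$. In particular, $\eta$ is negligible.

**Step 4: comparison with the Gaussian problem.** Let $\bar\xi_b$ be $\xi_b\mathbf 1\{|\xi_b|\le\eta\}$ minus its null mean. Then $|\bar\xi_b|\le2\eta$ and $B\,\mathbb E_0|\xi_b-\bar\xi_b|^2\le\eta^2$. The function $\tilde{\mathcal L}_b=1+u'\langle C,\bar\xi_b\rangle$ is a probability density with respect to the null, and it is at least $1/2$. Hence
$$\sum_b\mathbb E_0\big(\mathcal L_b^{1/2}-\tilde{\mathcal L}_b^{1/2}\big)^2\le2\sum_b\mathbb E_0(\mathcal L_b-\tilde{\mathcal L}_b)^2$$
is negligible. Squared Hellinger distance is subadditive over products. We may therefore replace $\mathcal L$ by $\tilde{\mathcal L}=\int\prod_b\tilde{\mathcal L}_b\,d\pi$, at a cost of $o(1)$ in $L_1$.

Let $\tilde{\mathbb P}_C$ have density $\prod_b\tilde{\mathcal L}_b$, and put $S=\sum_b\bar\xi_b$. Under $\tilde{\mathbb P}_C$, the summands are i.i.d. and bounded by $2\eta$. Up to negligible errors, $S$ has mean $u'C$ and covariance $\mathrm{Id}$. Lemma 1 gives $S\approx u'C+Z$.

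By Chebyshev's inequality, $\sum_b\bar\xi_b\otimes\bar\xi_b-\mathrm{Id}$ is negligible with $\tilde{\mathbb P}_C$-probability $1-o(1)$. On this event, apply $\log(1+x)\le x-x^2/2+|x|^3/3$ to all matrices in $\mathcal C$ simultaneously. This yields
$$\tilde{\mathcal L}\le(1+o(1))\,\Lambda'(S),$$
where $\Lambda'$ is $\Lambda_\pi$ with $u'$ in place of $u$.

For every $t>0$, the function $x\mapsto(1-te^{-x})_+$ is increasing, bounded by one and $1$-Lipschitz. The function $\log\Lambda'$ is $u'$-Lipschitz, since $|C|\le1$. Consequently,
$$\begin{aligned}\mathbb E_0(\tilde{\mathcal L}-t)_+&=\int\tilde{\mathbb E}_C\big(1-t/\tilde{\mathcal L}\big)_+\,d\pi\\&\le\int\mathbb E\big(1-t/\Lambda'(u'C+Z)\big)_+\,d\pi+o(1)=\mathbb E(\Lambda'(Z)-t)_++o(1).\end{aligned}$$
Finally, $\mathbb E|\Lambda'(Z)-\Lambda_\pi(Z)|\le|u'-u|=o(1)$. ∎

### A.4 Proof of Theorem 2

We first show that the Gaussian problem has a sharp threshold at small levels.

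**Lemma 5.** *For $\epsilon,\eta\in(0,1)$ there is $\alpha_0>0$, independent of $k$, $u$ and the pattern, with the following property. If $\alpha\le\alpha_0$ and $\beta(\alpha,u)\le1-\eta$, then $\beta(\eta\alpha,(1+\epsilon)u)\le\eta$.*

*Proof.* Let $\phi$ be the minimax test at $(\alpha,u)$. Put $\varrho=1/(1+\epsilon)$ and $\psi(y)=\mathbb E\phi(\varrho y+\sqrt{1-\varrho^2}\,Z)$. Nelson's (1973) inequality states that $\|\psi\|_q\le\|\phi\|_p$ in Gaussian norms whenever $p-1=\varrho^2(q-1)>0$. Taking $p=1+\varrho$ and $q=2+\epsilon$ gives
$$\mathbb P(\psi(Z)\ge x)\le x^{-2-\epsilon}\alpha^{1+\epsilon}.$$
For $Y=(1+\epsilon)uC+Z$ we have $\mathbb E\psi(Y)\ge\eta$, and hence $\mathbb P(\psi(Y)\ge\eta/2)\ge\eta/2$. By the Neyman–Pearson lemma for a Gaussian shift, $\Phi^{-1}\circ\psi$ is Lipschitz with constant $\varrho/\sqrt{1-\varrho^2}$. Gaussian concentration now gives $x=x(\epsilon,\eta)>0$ such that $\mathbb P(\psi(Y)\ge x)\ge1-\eta$ for all $C\in\mathcal C$. The test $\{\psi\ge x\}$ has level $\eta\alpha$ once $\alpha^\epsilon\le\eta x^{2+\epsilon}$. ∎

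Comparison with a simple alternative and with the trace test gives $z_{1/M}\le u_*\le\sqrt{2\nu H}$. Thus $(1\pm\epsilon)u_*$ lie in the range of Theorem 1. By continuity, $\beta(1/M,u_*)=1/2$.

(i) By Lemma 5, there is $\eta_n\to0$, with $\eta_n\ge1/M$, such that $\beta(\eta_n/M,(1+\epsilon)u_*)\to0$. Apply the test of Theorem 1 to each view at level $\eta_n/M$, and reject if any of these tests rejects.

(ii) Put $u=(1-\epsilon)u_*$. Then $\beta(1/M,u)\to1$. Otherwise Lemma 5 would give $\beta(1/M,(1-\epsilon^2)u_*)<1/2$ along a subsequence, contradicting the definition of $u_*$.

Let $(\pi,t)$ minimize (3) at level $1/M$. Draw $g$ from the prior of Lemma 4, and give population $i$ the density $1+g_i(\tau_jx)/\sqrt{p_i}$ with respect to $P_0$. The pooled law is $P_0$, so this defines a prior on $\mathcal A_M(u)$. Let $\mathcal L_j$ be its likelihood ratio in the Poisson model, and put $q=\mathbb E_0(\mathcal L_j-t)_+$. Lemma 4 and (3) give $t/M+q\to0$.

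By orthogonality and the Poisson generating functional, $\mathbb E_0\mathcal L_j\mathcal L_l=1$ for $j\ne l$. The truncated average $\bar{\mathcal L}=M^{-1}\sum_j\min(\mathcal L_j,t)$ therefore has mean $1-q$ and second moment at most $1+t/M$. Hence
$$\mathbb E_0\Big|\frac1M\sum_j\mathcal L_j-1\Big|\le q+\sqrt{t/M+2q}\longrightarrow0.\qquad∎$$

### A.5 Proof of Theorem 3 and Corollary 1

(i) The function $S_r$ is the maximum of $\langle\Pi,\cdot\rangle$ over projections $\Pi\in\mathbb S$ of rank $r$. It is $\sqrt r$-Lipschitz, and $\mathbb ES_r(Z)\le r\,\mathbb E\lambda_1(Z)\le r\sqrt{2\nu}$. If the range of $\Pi$ contains that of $C$, then $S_r(uC+Z)\ge u+\langle\Pi,Z\rangle$. Gaussian concentration, the trace test and the simple alternative $C=\Pi/r$ give
$$\sqrt r\,z_{1/M}\le u_*\le\min\{\sqrt{2\nu H},\ r\sqrt{2\nu}+\sqrt{2rH}\}.\tag{9}$$

Now let $\pi$ be the law of $\Pi/r$, with $\Pi$ uniform. Realize $\Pi$ as the projection onto the columns of a $\nu\times r$ standard Gaussian matrix $N$. Then $\mathbb E(NN^\top\mid\Pi)=\nu\Pi$. Write $u=r\theta\sqrt{\nu/2}$, and let $\Pi'$ be an independent copy of $\Pi$. For $\theta<1$, Jensen's inequality gives
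$$\mathbb E\Lambda_\pi(Z)^2=\mathbb E\exp\Big(\frac{\theta^2\nu}2\langle\Pi,\Pi'\rangle\Big)\le\mathbb E\exp\Big(\frac{\theta^2}2|\Pi'N|^2\Big)=(1-\theta^2)^{-r^2/2}.\tag{10}$$
Suppose that $u\le\frac12\min(r\sqrt\nu,\sqrt{\nu H})$. Then (10) is at most $e^{2u^2/\nu}\le e^{H/2}$. By Cauchy–Schwarz, the average power at level $e^{-H}$ is at most $e^{-H/4}<1/2$. Thus $u_*\ge\frac12\min(r\sqrt\nu,\sqrt{\nu H})$. Together with (9) and $z_{1/M}\ge\sqrt H/2$, this proves (i).

(ii) Put $X=Z/\sqrt{\nu/2}$. Its spectral measure converges to the semicircle law $\mu_{sc}$ on $[-2,2]$. Let $x(\theta)=\theta+1/\theta$ for $\theta\ge1$, and $x(\theta)=2$ for $0\le\theta\le1$. We use three known facts, for fixed $r$.

* (a) If a nonnegative definite matrix of rank at most $r$, with leading eigenvalues $\theta_1\ge\dots\ge\theta_r$, is added to $X$, then the $r$ largest eigenvalues converge in probability to $x(\theta_1),\dots,x(\theta_r)$ (Benaych-Georges and Nadakuditi, 2011).
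* (b) The $r$ largest eigenvalues of $X$ satisfy a large deviation principle with speed $\nu$. The rate is $\sum_a\frac12\int_2^{x_a}\sqrt{y^2-4}\,dy$ on $x_1\ge\dots\ge x_r\ge2$, and is infinite elsewhere (Guionnet and Husson, 2022, Theorem 3).
* (c) Let $A$ be a sequence of symmetric matrices with bounded norm, spectral measure tending to $\mu_{sc}$, and $r$ largest eigenvalues tending to $x>2$. If $\theta\ge\int(x-y)^{-1}d\mu_{sc}(y)$, then (Guionnet and Husson, 2022, Proposition 1)
$$\frac1\nu\log\mathbb E_\Pi\, e^{\nu\theta\langle\Pi,A\rangle/2}\to\frac r2\Big(\theta x-\log\theta-1-\int\log(x-y)\,d\mu_{sc}(y)\Big).$$

By passing to subsequences, assume that $H/\nu\to\kappa\in[0,\infty]$. If $\kappa=\infty$, then $r\theta_*\sqrt{\nu/2}\sim\sqrt{2rH}$, and the formula follows from (9). The critical value $r\sqrt{2\nu}+(1+\epsilon/2)\sqrt{2rH}$ for $S_r$ gives level $o(1/M)$ and power tending to one.

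Suppose that $\kappa<\infty$, and let $\theta_0\ge1$ solve $r\mathcal I(\theta_0)=\kappa$. Thus $\theta_*\to\theta_0$. Again write $u=r\theta\sqrt{\nu/2}$.

For the upper bound, take $\theta>\theta'>\theta_0$, and reject when $S_r(Y)>r\,x(\theta')\sqrt{\nu/2}$. The rate in (b) is convex, and
$$\frac12\int_2^{x(\theta')}\sqrt{y^2-4}\,dy=\mathcal I(\theta').$$
The size is therefore at most $\exp\{-\nu(r\mathcal I(\theta')-o(1))\}=o(1/M)$. Under an alternative, the rescaled signal has eigenvalues $\theta_a\ge0$ with sum $r\theta$. Since $x(\cdot)$ is convex, $\sum_ax(\theta_a)\ge r\,x(\theta)>r\,x(\theta')$. By (a), the power tends to one. The convergence is uniform, by rotation invariance, compactness of the simplex and Lipschitz continuity of eigenvalues.

For the lower bound, use the prior in (10). If $\theta<1$, the second moment is bounded, so the average power at level $1/M$ tends to zero. This settles the case $\kappa=0$. If $\kappa>0$, take $1<\theta<\theta_0$. At $x=x(\theta)$, the two integrals in (c) equal $1/\theta$ and $\log\theta+1/(2\theta^2)$. By (a) and (c), under the mixture alternative,
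$$\frac1\nu\log\Lambda_\pi(Y)\to\frac r2\Big(\theta^2-2\log\theta-\frac1{2\theta^2}\Big)-\frac{r\theta^2}4=r\mathcal I(\theta)<\kappa$$
in probability. For any $\kappa'\in(r\mathcal I(\theta),\kappa)$, the average power at level $1/M$ is at most $e^{\nu\kappa'}/M+\mathbb P(\Lambda_\pi(Y)>e^{\nu\kappa'})$, which tends to zero. This proves the formula for $u_*$.

The rejection regions for $S_r$ are increasing. They also contain $\{\operatorname{tr}y>Q^2\}$ for large $n$, since $S_r(y)\ge r\operatorname{tr}y/\nu$. Lemma 3(iii) and a union bound over the views give the last assertion. ∎

*Proof of Corollary 1.* Cover the relevant pairs $(s,\log h)$ by a grid of mesh $1/\log n$, which has $O(\log^3n)$ points. The estimates in Sections A.1 and A.2 are uniform on this grid. At the grid point nearest to the true pair, the multiplier $w(h\cdot)$ changes uniformly by $o(1)$, and $a_2m$ changes by a factor $1+o(1)$. Thus (6) gives $\operatorname{tr}\mu\ge(1-o(1))u$.

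Apply the test based on $S_r$, with $\theta'=1+\epsilon/2$, to every view and grid point. Its power tends to one. The number of tests is $e^{o(\nu)}$, so by (b) and Lemma 3(iii) its size tends to zero. For the converse, Lemma 4 and (10) bound the smallest power of a test of size $\alpha$ by $t\alpha+O(1/t)+o(1)$, for every $t>0$. ∎

### A.6 Proof of Propositions 1 and 3

We first exhibit an alternative with $\operatorname{tr}\mu=(1+o(1))u$. Fix a nonzero smooth $\chi$ supported in $(0,1)^d$, and a unit vector $e$ in some $V\in\mathcal V$. Let $\bar f$ be uniform on $[0,1]^d$, and put
$$g=\delta e\,\varphi/\|\varphi\|,\qquad\varphi(x)=\partial_1\{\chi(x)\sin(\omega_0x_1)\},\qquad\omega_0=(1-\epsilon_n)(L/\delta)^{1/s},$$
where $\epsilon_n\to0$ slowly. The Fourier transform of $\varphi$ decays rapidly away from $\pm\omega_0e_1$. Hence $\|g\|_s\le L$ for large $n$, and the left side of (6) is $(1+o(1))\delta^2a_2/a_1$. Also $v\sim a_2m$. Thus this alternative belongs to $\mathcal A(u)$ and has $\operatorname{tr}\mu\sim u$.

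*Proposition 1.* The size and the type II error follow from Lemma 3 and this alternative. If $E\in\mathcal V$, the trace test is most powerful against $C=P/\nu$ and has the same power at every $C$. It is therefore minimax in the Gaussian problem.

Conversely, suppose that it is minimax. By uniqueness, its rejection region is $\{\Lambda_\pi>t\}$ for a least favorable $\pi$. Then $\Lambda_\pi$ is constant on a hyperplane orthogonal to $P$. Differentiating twice in a traceless direction $A$ shows that $\langle C,A\rangle=0$ for $\pi$-almost every $C$. Hence $P/\nu\in\mathcal C$, and $E\in\mathcal V$. ∎

*Proposition 3.* Put $u=(1-\epsilon)\sqrt{2\nu H}$, $x=(1-\epsilon/2)\sqrt{2\nu H}$ and $t_j=\operatorname{tr}W_j$. Under $P_0$, the $t_j$ are i.i.d. By Lemma 3(i), $q=\mathbb P_0(t_j>x)$ satisfies $Mq\to\infty$.

Place the alternative above in view $j$, as in Section A.4. The other traces keep their joint null law and remain independent of $t_j$. By Lemma 3(ii), $t_j\le x$ with probability $1-o(1)$. A nondecreasing test $\phi$ therefore has power at most $\mathbb E_0(\phi\mid t_j>x)+o(1)$. The average of these conditional expectations over $j$ is
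$$\mathbb E_0\Big[\phi\cdot\frac1{Mq}\sum_j\mathbf 1\{t_j>x\}\Big]\le\mathbb E_0\phi+(Mq)^{-1/2}.\qquad∎$$
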